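# The memory cost of on-line time-dependent multivariate function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of time and space is observed frame by frame in Gaussian white noise of intensity $\epsilon$. It must be estimated on-line by a procedure that carries at most $b$ bits from one frame to the next. We determine the minimax $L^2$-risk, up to constant factors, over the space-time Besov classes of Bigot and Sapatinas, for $n\ge\epsilon^{-2}$ frames and every $b\ge(\log n)^3$. The smoothness parameters are known, satisfy an explicit inequality and avoid three critical equalities. The risk is measured after a start-up period, and random bits are free. As a consequence, we find the order of the memory needed to attain the rate of Bigot and Sapatinas. It can be polynomially larger than the number of bits that describe a denoised frame, and its exponent depends on the temporal integrability index, which does not appear in that rate.

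*Keywords:* Besov spaces; Memory constraints; Minimax estimators; On-line estimation; Time-dependent image processing.

*AMS classifications:* Primary 62G05, 62G20; Secondary 62L12, 68Q17.

## 1 Introduction

Chow, Khasminskii and Liptser (2001) studied the estimation of a time-dependent spatial signal in the model
$$dY(t,\underline x)=f(t,\underline x)\,dt\,d\underline x+\epsilon\,dW(t,\underline x),\qquad t\in[0,1],\quad \underline x\in[0,1]^d,\tag{1.1}$$
where $dW$ is Gaussian white noise. They obtained optimal rates for homogeneously smooth signals and constructed on-line estimators. Bigot and Sapatinas (2012) introduced inhomogeneous classes, with Besov indices $(s_1,p_1,q_1)$ in space and $(s_2,p_2,q_2)$ in time, and proposed wavelet estimators with the rate
$$R_\epsilon=\epsilon^{4s/(2s+d+1)},\qquad \frac{d+1}{s}=\frac d{s_1}+\frac1{s_2}.$$
In their simulations, joint processing of the frames clearly beats slice by slice denoising. However, their estimator uses the whole record, while slice by slice denoising stores nothing between frames. We ask how far their result can be improved in this respect: how little can an estimator remember and still attain $R_\epsilon$?

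Earlier work on memory concerns targets that do not move. Zhu and Lafferty (2015) studied the storage of the final estimate over Sobolev ellipsoids. Zhang and Simon (2021) and Quan and Lin (2022) showed that one-pass regression of a homogeneously smooth function needs essentially the memory that stores the estimate. Braverman, Garg and Woodruff (2020) proved that adding up a long random stream has a logarithmic memory cost (see also Braverman et al., 2024). Wu, Wang and Deng (2026) determined the risk of streaming Gaussian mean estimation as a function of the memory, including this cost. Lower bounds for finding sparse means were given by Shamir (2014), Braverman et al. (2016) and Garg et al. (2026). Spatial sparsity also changes the rates of Besov density estimation under communication constraints (Acharya et al., 2021).

A sparse feature that moves has to be found again and again. We show that the minimax risk with $b$ bits and $n$ frames has order
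$$R_\epsilon+b^{-2s_1/d}+\Big(\frac{\epsilon^2\log n}{b}\Big)^{1/\beta_1}+\mathbf 1_{\{p_2>2\}}\Big(\frac{\epsilon^2\log n}{b^{1-\kappa_2}}\Big)^{1/\beta_2},$$
with exponents given in Section 4. This holds for $n\ge\epsilon^{-2}$ and $b\ge(\log n)^3$, under conditions (4.2) and (4.3). The risk is taken over $t\in[1/2,1]$, and the estimator is randomized and non-adaptive. Two effects are specific to moving signals. If $p_2<2$, intermittency in time can force a polynomial increase in memory, even for continuous signals. If $p_2>2$, rapidly moving features must revisit the same places, and our estimator exploits this by remembering those places. To our knowledge, neither the rate nor these effects have been described before.

Section 2 explains the mechanism on an example. Sections 3 and 4 fix the notation, the classes and the estimators. The lower bound is proved in Section 5 and the upper bound in Section 6. Section 7 deduces the memory needed for the rate $R_\epsilon$, and Section 8 lists open cases. The Appendix contains two lemmas used in the proofs.

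## 2 A motivating example

The following calculation is heuristic; Corollary 1 confirms its conclusions. Take $d=2$, $p_1=p_2=1$, $s_1=5/2$ and $s_2=5/4$, values allowed in Theorem 3 of Bigot and Sapatinas (2012). Then $R=R_\epsilon=\epsilon^{10/9}$, and about $R^{-2/5}$ bits describe one frame with squared error $R$.

The class contains a single spot of energy $R$ that jumps $R^{-2/3}$ times among $R^{-2/3}$ positions. To test one position, we must average the data there for a time $\epsilon^2/R=R^{4/5}$. To find the spot before its next jump, we must therefore maintain
$$R^{-2/3}\cdot R^{-2/3}\cdot R^{4/5}=R^{-8/15}$$
running sums, far more than $R^{-2/5}$. If $p_2=2$ instead, the spot can jump only $R^{-2/5}$ times, and the search is cheap. The rate $R_\epsilon$ is the same in both cases.

## 3 Wavelets and Besov spaces

Let $s_1,s_2>0$ and $1\le p_1,p_2,q_1,q_2\le\infty$. Let $(\psi_\lambda)$ and $(\tilde\psi_{m,\ell})$ be periodized, compactly supported orthonormal wavelet bases of $L^2([0,1]^d)$ and $L^2([0,1])$, of regularity greater than $s_1$ and $s_2$. We write $|\lambda|=j\ge-1$ for the level of $\lambda$. Level $-1$ consists of the constant function, and level $j$ has order $2^{jd}$ elements.

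The norm $\|g\|^{s_1}_{p_1,q_1}$ is the $\ell^{q_1}$-norm, over $j$, of
$$2^{j(s_1+d/2-d/p_1)}\,\big\|(\langle g,\psi_\lambda\rangle)_{|\lambda|=j}\big\|_{\ell^{p_1}}.$$
The norm $\|\cdot\|^{s_2}_{p_2,q_2}$ of a function of time is defined in the same way, with $d=1$ and the basis $(\tilde\psi_{m,\ell})$. We call $\lambda$ a *row* and write $\alpha_\lambda(t)=\langle f(t,\cdot),\psi_\lambda\rangle$, extended periodically in $t$.

## 4 Smoothness and memory assumptions

**Definition 1.** For $A_1,A_2>0$, let $\mathbf B$ be the set of functions $f$ such that
$$\sup_t\|f(t,\cdot)\|^{s_1}_{p_1,q_1}\le A_1\quad\text{and}\quad\sum_\lambda A_\lambda^2\le A_2^2,\qquad\text{where }A_\lambda=\|\alpha_\lambda\|^{s_2}_{p_2,q_2}.$$

This is the union of the balls of Bigot and Sapatinas (2012) over all their admissible sequences of radii $(A_\lambda)$. Their upper bounds do not depend on that sequence. Their lower bound assumes $A_\lambda\ge c2^{-|\lambda|d/2}$ for all $\lambda$, which no square-summable sequence satisfies, so we do not use it.

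The data arrive as $n$ *frames* $Y_k=(Y_{k,\lambda})_\lambda$, obtained by averaging (1.1) over consecutive time intervals:
$$Y_{k,\lambda}=n\int_{(k-1)/n}^{k/n}\alpha_\lambda(t)\,dt+\epsilon\sqrt n\,X_{k,\lambda},\qquad X_{k,\lambda}\ \text{i.i.d. }N(0,1).$$

**Definition 2.** An *on-line estimator with $b$ bits* has states $S_k\in\{0,1\}^b$, with $S_0$ fixed, and satisfies
$$S_k=F_k(S_{k-1},Y_k,\Omega),\qquad \hat f(t,\cdot)=G_k(t,S_{k-1},Y_k,\Omega)\quad\text{for }\tfrac{k-1}n<t\le\tfrac kn.$$
Here $F_k$ and $G_k$ are arbitrary measurable maps, and the seed $\Omega$ is independent of the data.

With $T_1=[1/2,1]$, and the infimum taken over these estimators, the minimax risk is
$$\mathcal R_{\epsilon,n,b}=\inf_{\hat f}\sup_{f\in\mathbf B}\mathbb E\int_{T_1}\|\hat f(t,\cdot)-f(t,\cdot)\|_2^2\,dt.$$

Put
$$u=\frac d{2s_1},\quad v=\frac1{2s_2},\quad \kappa_1=u\Big(\frac2{p_1}-1\Big)_+,\quad \kappa_2=v\Big(\frac2{p_2}-1\Big),\quad u'=\frac u{1-\kappa_1},\quad v'=\frac v{1-\kappa_2}.\tag{4.1}$$
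Thus $R_\epsilon=\epsilon^{2/(1+u+v)}$, and $\kappa_2<0$ when $p_2>2$. We assume throughout that
$$\kappa_1+(\kappa_2)_+<1.\tag{4.2}$$
For the upper bound we also assume
$$2\kappa_1\ne1,\qquad 2\kappa_1+\kappa_2\ne1,\qquad\text{and, if }p_2>2,\quad 2\kappa_1+\kappa_2(1-\kappa_1)\ne1.\tag{4.3}$$
In the range of Theorem 3 of Bigot and Sapatinas (2012), $\kappa_1,\kappa_2\le1/2$. Both conditions hold there unless $2\kappa_1=1$ or $2\kappa_1+\kappa_2=1$.

Define
$$\Phi(y)=(2\kappa_1-1)y+\kappa_2\min(y,v'),\qquad \gamma=\max_{0\le y\le u'}\Phi(y),$$
and let $\beta_1=1+2u+v+\gamma$ and $\beta_2=1+u'+v$. The rate is
$$\Psi=\max\bigg\{R_\epsilon,\ b^{-1/u},\ \Big(\frac{\epsilon^2\log n}b\Big)^{1/\beta_1},\ \mathbf 1_{\{p_2>2\}}\Big(\frac{\epsilon^2\log n}{b^{1-\kappa_2}}\Big)^{1/\beta_2}\bigg\}.\tag{4.4}$$

Both proofs use the following quantities. For $0<R\le1$, let
$$N=R^{-u},\quad M=R^{-v},\quad N_*=R^{-u'},\quad M_*=R^{-v'},\quad \rho=\epsilon^2NM/R.$$
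For $x\ge1$, let
$$K=Nx^{\kappa_1-1},\qquad D=N\min(x,N_*)^{\kappa_1},\qquad z=\begin{cases}\min(x,M_*),&p_2\le2,\\ \min(x,N_*,M_*,b/K),&p_2>2,\end{cases}$$
$$\Gamma(x)=\epsilon^2R^{-1}KDMz^{\kappa_2}\log n.$$
In the language of Section 2, $\Gamma(x)$ is the number of bits needed to follow $K$ spots that jump $Mz^{\kappa_2}$ times among $D$ positions.

For $x=R^{-y}\le N_*$ we have $K\ge1$ and $D=Kx$. In this range, $\Gamma=\Gamma_1$ if $p_2\le2$ and $\Gamma=\max(\Gamma_1,\Gamma_2)$ if $p_2>2$, where
$$\Gamma_1(x)=\epsilon^2R^{-(1+2u+v+\Phi(y))}\log n,\qquad \Gamma_2(x)=\rho Nx^{2\kappa_1-1}(b/K)^{\kappa_2}\log n.$$
The function $\Gamma_2$ is a multiple of a power of $x$. It satisfies $\Gamma_2(N_*)=\epsilon^2R^{-\beta_2}b^{\kappa_2}\log n$, and $\Gamma_2(1)\le\Gamma_1(1)$ if $N\le b$. Beyond $N_*$, $\Gamma$ decreases at least as fast as $x^{\kappa_1+(\kappa_2)_+-1}$. Hence
$$R\ge\Psi\quad\Longrightarrow\quad\rho\le1,\quad N\le b,\quad \sup_{x\ge1}\Gamma(x)\le b.\tag{4.5}$$
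If $R=\Psi$ equals the third or fourth term of (4.4), then $\Gamma(x)=b$ for some $x\in[1,N_*]$.

The positive constants $c,C$, and those implicit in $\asymp$, depend only on the class and the wavelets, and may change between occurrences.

## 5 Minimax lower bound for the $L^2$-risk

**Theorem 1.** *Assume (4.2). There is $c>0$ such that, for all sufficiently small $\epsilon$ and all integers $n\ge\epsilon^{-2}$ and $b\ge(\log n)^3$,*
$$\mathcal R_{\epsilon,n,b}\ge c\,\Psi.$$

*Proof.* Put $R=\Psi$, which tends to zero with $\epsilon$, uniformly in $n$ and $b$. Let $c_0>0$ be a small constant, on which the constants $C$ below do not depend. We bound Bayes risks, so we may fix the seed and the data in all rows where the prior puts no signal.

Suppose first that $R=b^{-1/u}$. Take $8b$ rows of a level with $2^{jd}\asymp b$. Let $f=a\sum_\lambda\xi_\lambda\psi_\lambda$, constant in time, with independent random signs $\xi_\lambda$ and $8ba^2=c_0R$. Then $f\in\mathbf B$. For $V=(S_{k-1},Y_k)$, the mutual information satisfies
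$$I(\xi;V)\le b+\frac{c_0R}{2n\epsilon^2}\le2b.$$
By (9.1), $\sum_\lambda\mathbb E(\mathbb E[\xi_\lambda\mid V])^2\le4b$. The Bayes risk at every time is therefore at least $4ba^2=c_0R/2$.

In the remaining cases, take $x=1$ if $R=R_\epsilon$, and otherwise take $x\in[1,N_*]$ with $\Gamma(x)=b$. If $p_1>2$, then $\Gamma$ is strictly decreasing, so $x=1$ in either case.

*Step 1: the prior.* Round $K$ and $x$ down to powers of two, keeping $D=Kx$. Choose $H=2^m\asymp Mz^{\kappa_2}$. By (4.2) and (4.5),
$$c\min(M,M_*)\le H\le CMN\le CRn.$$
We can thus choose $H'\asymp H$ wavelets $\tilde\psi_{m,\ell}$, supported in subintervals of $T_1$, so that no frame meets two of these intervals.

Let $\zeta=x$ if $p_2\le2$. If $p_2>2$, let $\zeta$ be the minimum of $x$ and the least power of two exceeding $64b/K$. Then $\min(\zeta,M_*)\asymp z$, and
$$\zeta=x\qquad\text{or}\qquad K\zeta\ge64b.\tag{5.1}$$

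Take $D$ rows of a level with $2^{jd}\asymp D$. Divide them into $K$ *groups* of size $x$, and each group into $\zeta$ *cells* of size $x/\zeta$. In each cell $Q$, draw a uniform row $U_Q$, once and for all. For each $\ell$, each group is *idle* with probability $1/2$. Otherwise it picks one of its cells $Q$ uniformly and activates $U_Q$. All these choices are independent. With $\xi_\ell$ the set of active rows, put
$$f(t,\underline x)=\mu\sum_\ell\tilde\psi_{m,\ell}(t)\sum_{\lambda\in\xi_\ell}\psi_\lambda(\underline x),\qquad \mu^2=\frac{c_0R}{KH}.$$

*Step 2: the prior is concentrated on $\mathbf B$.* At most $K$ rows are active at any time, so
$$\sup_t\big(\|f(t,\cdot)\|^{s_1}_{p_1,q_1}\big)^2\le Cc_0RD^{1/u}x^{1-2/p_1}\le Cc_0.$$
The number $l$ of activations of a given cell is binomial, with mean at most $H/\zeta$. With the convention $0^0=0$,
$$\mathbb E\sum_\lambda A_\lambda^2=c_0R\,\zeta\,H^{2s_2-2/p_2}\,\mathbb E\,l^{2/p_2}.$$
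If $\zeta\le M_*$, then $H\asymp M\zeta^{\kappa_2}\ge\zeta$ and $\mathbb El^{2/p_2}\le(\mathbb El^2)^{1/p_2}\le C(H/\zeta)^{2/p_2}$. If $\zeta>M_*$, then $H\asymp M_*$ and $\mathbb El^{2/p_2}\le\mathbb El^2\le CH/\zeta$. In both cases $\mathbb E\sum A_\lambda^2\le Cc_0$. Markov's inequality gives $\mathbb P(f\notin\mathbf B)\le Cc_0$.

*Step 3: most rows cannot be tested in time.* Fix $t$ in the $\ell$-th interval, and let $k$ be the frame containing $t$. Let $S$ be the state just before the first frame that meets this interval, and write $\xi=\xi_\ell$. The conditional law of $(S_{k-1},Y_k)$ given $S$ and all the choices of Step 1 depends only on $(S,\xi)$. For $\lambda\notin\xi$, let $\Delta(S,\xi,\lambda)$ be the total variation distance between these laws for $\xi$ and for $\xi\cup\{\lambda\}$. We claim that, for all $S$ and $\xi$,
$$\sum_{\lambda\notin\xi}\Delta(S,\xi,\lambda)\le D/8.\tag{5.2}$$

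At most $n_0\le Cn/H$ frames are involved. In units of the noise, activating $\lambda$ shifts one coordinate of each frame by at most $\delta=C\mu\sqrt H/(\epsilon\sqrt n)$. Thus
$$n_0\delta^2\le \frac{Cc_0R}{KH\epsilon^2}.$$
If $R=R_\epsilon$, this is at most $Cc_0$, and (5.2) follows from Pinsker's inequality.

Otherwise, $\Gamma(x)=b$ gives $n_0\delta^2b\le Cc_0D\log n$. Also $R\le\epsilon^{2/\beta}$ for some $\beta\in\{\beta_1,\beta_2\}$. Since $\beta>1$ and $n\epsilon^2\ge1$,
$$\delta^2\le CR/(n\epsilon^2)\le Cn^{-1/\beta}.$$
Apply Lemma 2 to the frames preceding frame $k$, centred at their means under $\xi$. Frame $k$ adds at most $\delta$ to each distance. The left side of (5.2) is then at most $D(C\sqrt{c_0}+o(1))$, which proves the claim.

*Step 4: the rows $U_Q$ cannot be remembered.* Call a cell idle if its group is idle. Given $\xi$, the rows $U_Q$ of the idle cells are independent and uniform. Their conditional mutual informations with $S$ therefore sum to at most $b$. By the inequalities of Pinsker and Cauchy–Schwarz,
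$$\mathbb E\sum_{Q\text{ idle}}d_{TV}\big(\mathrm{Law}(U_Q\mid S,\xi),\mathrm{Unif}(Q)\big)\le\sqrt{K\zeta b}.$$
The left side vanishes if $\zeta=x$. By (5.1) it is always at most $K\zeta/8$, and (5.2) yields
$$\mathbb E\sum_{Q\text{ idle}}\Delta(S,\xi,U_Q)\le\frac\zeta x\cdot\frac D8+\frac{K\zeta}8=\frac{K\zeta}4.\tag{5.3}$$

*Step 5: the risk.* Put $\chi=\mu\tilde\psi_{m,\ell}(t)$. Let $\mathcal L_g(S,\xi)$ be the conditional mean squared error at time $t$ on the rows of group $g$. If $g$ is idle and $\lambda\in g$, the two-point bound gives
$$\mathcal L_g(S,\xi)+\mathcal L_g(S,\xi\cup\{\lambda\})\ge\tfrac12\chi^2\big(1-\Delta(S,\xi,\lambda)\big).$$
The choice made by group $g$ in interval $\ell$ is independent of $S$, of $(U_Q)$ and of the other groups' choices. Hence
$$\mathbb E\mathcal L_g(S,\xi)=\frac1\zeta\sum_{Q\subset g}\mathbb E\Big[\mathbf 1_{\{g\text{ idle}\}}\big\{\mathcal L_g(S,\xi)+\mathcal L_g(S,\xi\cup\{U_Q\})\big\}\Big].$$
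Summing over $g$ and using (5.3), the Bayes risk at time $t$ is at least $K\chi^2/8$. The integrated Bayes risk is at least $KH'\mu^2/8$.

Finally, we may project $\hat f(t,\cdot)$ on the centred $L^2$-ball of radius $\sqrt K|\chi|$, and set it to zero outside the chosen intervals. This uses no memory and does not increase the loss on the support of the prior. The loss is then at most $4KH'\mu^2$. By Step 2,
$$\mathcal R_{\epsilon,n,b}\ge\big(\tfrac18-Cc_0\big)KH'\mu^2\ge cR$$
once $c_0$ is fixed small enough. ∎

## 6 Minimax upper bound for the $L^2$-risk

We construct an estimator with $Cb$ bits for any $b\ge(\log n)^{5/2}$, and rescale $b$ at the end. By the embedding of Besov spaces we may assume $p_1\le2$. Put $R=C_0\Psi$. A small constant $\eta>0$, a large integer $C_2$ and a large constant $C_0$ are chosen in this order.

### 6.1 Stages and time scales

Let $a_i=2^i(R/N)^{1/2}$. Let $I$ be the first index for which $a_I$ bounds all $|\alpha_\lambda(t)|$ on $\mathbf B$, so that $I\le C\log(1/R)$. *Stage* $i$ aims to estimate $\alpha_\lambda(t)$ to within a multiple of $a_i$ for most pairs $(\lambda,t)$.

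Fix $0\le i<I$ and write $a=a_i$. Take $x=4^{i/(1-\kappa_1)}$, so that $K=N4^{-i}=R/a^2$. Set
$$\omega=\min_{y\in\{1,N_*,M_*\}}\max(x/y,\,y/x),\qquad W=\omega^\eta\le x^\eta.$$
For each $c>0$, the sum of $\omega^{-c}$ over the stages is bounded. The stage treats the rows $\Lambda_i=\{|\lambda|\le j_i\}$, where $2^{j_id}\asymp WD$.

Each stage has *tiers* $m=0,\dots,\bar m$.

- If $p_2\le2$, let $\bar m=0$ and $z_0=z$.
- If $p_2>2$, let $\bar m=\lfloor\log_2\max(1,z/W)\rfloor$ and $z_m=2^{\bar m-m}$.

Write $m^\circ=\min(m,\bar m-m)$, and note that $2^m\le x$.

Time is cut into *blocks* of length $\tau=\lceil n\epsilon^2/a^2\rceil/n\asymp\epsilon^2/a^2$. For tier $m$ it is also cut into *slots*. Their length $h_m$ is the largest multiple of $4\tau$ not exceeding $(W2^{\eta m}Mz_m^{\kappa_2})^{-1}$. Let $L=C_2(i+1)$. Since $\tau M\asymp\rho x^{\kappa_1-1}$ and $\rho\le1/C_0$, condition (4.2) allows us to choose the constants so that
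$$\frac\tau{h_m}\le C\rho2^{-ci},\qquad \frac{L\tau}{h_m}\le\min\big(\tfrac14,Ce^{-cL}\big),\qquad \#\Lambda_i\,e^{-L/8}\le CKx^{-2}.\tag{6.1}$$
If $p_2>2$, the definition of $z$ also gives
$$h_m\le1/z_m,\qquad Kz_0\le\min(D,b/W).\tag{6.2}$$

By (4.3), $\Gamma_1$ and (if $p_2>2$) $\Gamma_2$ are powers of $x$ with non-zero exponents on each piece of $[1,N_*]$ cut out by $M_*$. Together with (4.5) and the decay beyond $N_*$, this gives $\Gamma(x)\le b\omega^{-c}$. For small $\eta$, therefore,
$$\frac{WD\tau}{h_0}\log n\le CW^{2+|\kappa_2|}\Gamma(x)\le Cb\,\omega^{-c}.\tag{6.3}$$

### 6.2 Readings and predictions

Round every $Y_{k,\lambda}$ to a multiple of $1/n$. For each row $\lambda\in\Lambda_i$, tier $m$ and slot, define a *reading* by the following truncated sequential test.

Using the seed, choose a starting block uniformly in the first quarter of the slot, independently for all readings. The $L$ blocks starting there form the *window*. Let $\bar y_k$ be the mean of the data of row $\lambda$ over the first $k$ of these blocks, and put
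$$\nu=(j_i-|\lambda|+1)^2+m^\circ.$$
At the first $k\in[\nu,L]$ with $|\bar y_k|\le2a$, stop and return $0$. If there is no such $k$, return $\bar y_L$ rounded towards zero to a multiple of $2a$.

Let $\varepsilon_k$ be the difference between $\bar y_k$ and the corresponding mean of $\alpha_\lambda$. Since $a\ge\epsilon\ge2/n$,
$$\mathbb P(|\varepsilon_k|\ge ya)\le2e^{-ky^2/8},\qquad y\ge1.\tag{6.4}$$

Fix an integer $r>s_2$. On each slot, the *prediction* $g_{\lambda,m}$ is the polynomial of degree less than $r$ whose means over the windows of the $r$ preceding slots equal the readings. These windows are at least $h_m/2$ apart. By the mean value theorem and Lagrange's formula, a polynomial of degree less than $r$ whose window means are bounded by $1$ is bounded by $r(2r+2)^{r-1}$ on all $r+1$ slots. In particular, the prediction exists and is unique. Put $C_1=5r(2r+2)^{r-1}$.

Readings are defined for all rows, tiers and slots, but only some are carried out.

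### 6.3 The estimator

All readings of tier $0$ are carried out. If $\bar m\ge1$, rows that are predicted badly are passed to faster tiers. The rule is in the spirit of "sample and hold" (Estan and Varghese, 2003), and stores the selected rows approximately, as in Bloom (1970).

For $m<\bar m$, divide $\Lambda_i$ as evenly as possible into $\lceil(Kz_0+\log n)2^{\theta m}\rceil$ cells, possibly empty, where $\theta=2-\kappa_2$. Each row is *inspected* for tier $m$ at the points of an independent Poisson process of rate $z_m$ on $T_1$. These times belong to the seed, so the necessary readings can be scheduled in advance. An inspection at time $t$ raises an *alarm* if
$$|g_{\lambda,m}(t)-g_{\lambda,\bar m}(t)|>2C_1a.\tag{6.5}$$
An alarm permanently *marks* the tier-$m$ cell of $\lambda$. From the next tier-$(m+1)$ slot on, all tier-$(m+1)$ readings in that cell are carried out. The mark becomes *effective* once $r$ such slots have been completed.

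The output of the stage is $g^i_\lambda(t)=g_{\lambda,m}(t)$, where $m$ is the smallest tier in which $\lambda$ has no effective mark. Tier $\bar m$ has no marks. Put $g^i_\lambda=0$ for $\lambda\notin\Lambda_i$, and $g^I_\lambda=0$ for all $\lambda$.

The stages are combined by a variant of the rule of intersecting confidence intervals (Goldenshluger and Nemirovski, 1997). Start from $0$ and project successively on
$$[\,g^i_\lambda(t)-3C_1a_i,\ g^i_\lambda(t)+3C_1a_i\,],\qquad i=0,\dots,I.$$
The result is $\hat\alpha_\lambda(t)$, and $\hat f(t,\cdot)=\sum_\lambda\hat\alpha_\lambda(t)\psi_\lambda$.

**Theorem 2.** *Assume (4.2) and (4.3). There is $C>0$ such that, for all sufficiently small $\epsilon$ and all integers $n\ge\epsilon^{-2}$ and $b\ge(\log n)^3$,*
$$\mathcal R_{\epsilon,n,b}\le C\,\Psi.$$

*Proof.* We first analyse the estimator with no cap on its memory.

*Step 1: accuracy of the predictions.* The ratio $D^{-1/(2u')}/a$ equals $K^{1/p_1}$ if $x\le N_*$, and $K^{1/2}$ otherwise. With $\bar\alpha_\lambda$ as in Lemma 1(a), it follows that
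$$\#\{\lambda\notin\Lambda_i:\bar\alpha_\lambda>a\}\le CKW^{-c},\qquad \#\{|\lambda|=j_i-l:\bar\alpha_\lambda>c'a\}\le CKW^{-c}2^{Cl},\tag{6.6}$$
for $l\ge0$ and any fixed $c'>0$.

Fix a row, a tier and a slot meeting $T_1$. Since $h_m\to0$, the slot has $r$ predecessors. Let $J$ be the union of these $r+1$ slots, and $P$ the polynomial $P_J$ of Lemma 1(b). Call one of the $r$ readings *correct* if it is within $4a$ of the mean of $P$ over its window. If all $r$ are correct and $|\alpha_\lambda(t)-P(t)|\le a$, then $|g_{\lambda,m}(t)-\alpha_\lambda(t)|\le C_1a$.

A reading is correct unless one of the following occurs.

1. For some $k\le L$, the mean of $|\alpha_\lambda-P|$ over the first $k$ blocks exceeds $a$.
2. $|\varepsilon_L|>a$.
3. $|P|>4a$ on the whole window, and $|\varepsilon_k|>a$ for some $k\in[\nu,L]$.
4. $\nu\le L$, and the window contains both points where $|P|>4a$ and points where $|P|\le4a$.

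Indeed, outside the first two events a reading that is not stopped is correct. Outside all four, a stopped reading has $|P|\le4a$ on its window, and so is correct too.

For $1\le\pi<\infty$, apply the discrete Hardy–Littlewood weak type inequality to the block means of $|\alpha_\lambda-P|^\pi$. It bounds the probability of event 1 by
$$Ch_m^{-1}a^{-\pi}\int_J|\alpha_\lambda-P|^\pi.$$
Event 2 has probability at most $2e^{-L/8}$. Event 3 has probability at most $Ce^{-c\nu}$, by (6.4). In event 4 the window contains one of at most $2r$ solutions of $|P|=4a$. Its probability is at most $CL\tau/h_m\le Ce^{-c\nu}$, by (6.1).

Events 3 and 4 require $\sup_J|P|>4a$, so the mean of $|\alpha_\lambda|$ over $J$ must exceed $c'a$. Such rows are counted in (6.6), and $\sum_l2^{Cl}e^{-c(l+1)^2}<\infty$. Define
$$\mathcal F_{\lambda,m}=\{t\in T_1:|g_{\lambda,m}(t)-\alpha_\lambda(t)|>C_1a\}.$$
Summing over slots and using Lemma 1(b), its Lebesgue measure satisfies, for $\pi\in\{p_2,\max(p_2,2)\}$,
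$$\mathbb E|\mathcal F_{\lambda,m}|\le\big(CA_\lambda h_m^{s_2-1/p_2+1/\pi}/a\big)^\pi+\varphi_{\lambda,m},\qquad \sum_{\lambda\in\Lambda_i}\varphi_{\lambda,m}\le CK(W2^{m^\circ})^{-c}.\tag{6.7}$$
Here $\varphi_{\lambda,m}$ is the contribution of events 2–4. For $\pi=\infty$, $y^\pi$ means $0$ if $y<1$ and $\infty$ otherwise, and the bound follows from the uniform estimate in Lemma 1(b).

*Step 2: accuracy of a stage.* Say that stage $i$ *fails* at $(\lambda,t)$ if $|g^i_\lambda(t)-\alpha_\lambda(t)|>3C_1a$. We claim that
$$\sum_\lambda\mathbb E\big|\{t\in T_1:\text{stage }i\text{ fails at }(\lambda,t)\}\big|\le CKW^{-c}.\tag{6.8}$$
The rows outside $\Lambda_i$ are covered by (6.6).

Let $p_2\le2$. If $z=x$, use $\pi=p_2$, Hölder's inequality and $\#\Lambda_i\le CWxK$. The first terms of (6.7) then sum to at most
$$CK\{(Wx)^{\kappa_2}h_0M\}^{s_2p_2}\le CKW^{-(1-\kappa_2)s_2p_2}.$$
If $z=M_*$, use $\pi=2$. They then sum to at most $CK(h_0M_*)^{1/v'}\le CKW^{-1/v'}$. This proves (6.8) for $p_2\le2$.

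Let $p_2>2$. Since $\min(y^{p_2},1/z_m)\le y^2z_m^{2/p_2-1}$, (6.7) gives
$$\sum_\lambda\mathbb E\min\big(|\mathcal F_{\lambda,m}|,z_m^{-1}\big)\le CK(h_mMz_m^{\kappa_2})^{2s_2}+\sum_\lambda\varphi_{\lambda,m}\le CK(W2^{m^\circ})^{-c}.\tag{6.9}$$
As $z_{\bar m}=1$, this includes a bound on $\sum_\lambda\mathbb E|\mathcal F_{\lambda,\bar m}|$.

Suppose that the stage fails at $t\notin\mathcal F_{\lambda,\bar m}$ while using tier $m$. Then $m<\bar m$, and $t$ lies in the subset $\mathcal E$ of $\mathcal F_{\lambda,m}$ on which (6.5) holds. Moreover, no tier-$m$ inspection of $\lambda$ fell in $\mathcal E$ before time $t-(r+1)h_{m+1}$.

The set $\mathcal E$ is independent of the inspection times. Given the readings, the part of $\mathcal E$ preceding the first inspection in $\mathcal E$ has expected measure at most $1/z_m$. By (6.2), the delay adds at most $C/z_m$. The times in question therefore have conditional expected measure at most $C\min(|\mathcal F_{\lambda,m}|,1/z_m)$. Summing (6.9) over $m$ proves (6.8).

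An alarm can occur only in $\mathcal F_{\lambda,m}\cup\mathcal F_{\lambda,\bar m}$. So (6.9) also gives
$$\mathbb E\,\#\{\lambda:\lambda\text{ raises a tier-}m\text{ alarm}\}\le CKz_m.\tag{6.10}$$

*Step 3: the risk.* Projection on an interval containing $\alpha_\lambda(t)$ does not increase the error, and leaves an error no larger than the length of the interval. Stage $I$ never fails. If $i$ is the last stage that fails, the final error is thus at most $6C_1a_{i+1}$. If none fails, it is at most $\min(|\alpha_\lambda(t)|,6C_1a_0)$. By Lemma 1(a), (6.8) and $a^2K=R$, the risk is at most
$$CR+CR\sum_{i<I}W^{-c}\le CR.$$

*Step 4: the memory.* For every stage and tier, the state holds the readings of the last $r+1$ slots, the marks, and the sums of the readings in progress.

We use the bound $\mathbb P(Z\ge2\mathbb EZ+y)\le e^{-y}$ for a sum $Z$ of independent Bernoulli variables. Each count below is such a sum over rows, in one case conditionally on the past. There are at most $n^C$ counts and rows in total. With probability at least $1-1/n$, every count is at most twice its (conditional) mean plus $C\log n$, and all data used are bounded by $n$. We work on this event. There are $O((\log b)^2)$ pairs $(i,m)$, and the additive terms of order $\log n$ cost at most $C(\log b)^4(\log n)^2\le Cb$ bits altogether.

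*Completed readings.* Those of one slot, divided by $2a$, form an integer vector. Let $Z_k$ count its entries of modulus at least $2^k$, for $0\le k\le C\log n$, including readings that are not carried out. The windows of all rows have the same law. Lemma 1(a), (6.1) and (6.4) therefore give
$$\mathbb EZ_k\le CN2^{-c(i+k)}.$$
Divide $\Lambda_i$ evenly into $\lceil N2^{-i}\rceil$ parts. In each part, list the positions of the non-zero entries, using $C(i+1)$ bits each, and their values in self-delimiting binary. This takes
$$C\Big\{1+N2^{-i}+(i+1)\sum_kZ_k\Big\}$$
bits. Since $\bar m\le Ci$, the total over stages and tiers is at most $CN\le Cb$, apart from the additive terms.

*Marks.* By (6.10), tier $m$ has at most $C(Kz_m+\log n)$ marks. The number of cells exceeds this bound by a factor of at most $C2^{(\theta+1)m}$. The marked cells, and their ages capped at $r+1$ slots, can thus be stored in $C(m+1)(Kz_m+\log n)$ bits. Apart from the additive terms, the sum over $m$ is at most $CKz_0\le Cb/W$. The sum over stages is at most $Cb$.

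*Readings in progress.* Each takes $C\log n$ bits, including its label. At a given frame, a reading is in the $k$-th block of its window with probability at most $4\tau/h_m$. If $k>\nu$, it is still running only if $|\bar y_{k-1}|>2a$. By (6.4), the probability that it is running is at most
$$\frac{C\tau}{h_m}\Big(\nu+\sum_{k\le L}\mathbf 1\{\bar\alpha_{\lambda,k}>a\}\Big),$$
where $\bar\alpha_{\lambda,k}$ is the mean of $|\alpha_\lambda|$ over the $k$ blocks preceding the current one.

By Lemma 1(a), the indicators sum over rows to at most $CLN$. By (6.1), their total cost over all stages and tiers is at most $C\rho N\log n=C\Gamma(1)\le Cb$ bits. It remains to sum $\nu\tau/h_m$ over the readings that are carried out. These are of three kinds.

(i) *Tier $0$.* The sum is at most $CWD\tau/h_0$.

(ii) *Inspections.* Independently of its own course, a reading is requested with probability at most $rh_mz_m$ if $m<\bar m$, and at most $2rh_{\bar m}z_0$ if $m=\bar m$. Since $m^\circ=0$ in the latter case, the expected sum over tiers is at most $CWD\tau z_0\le CWD\tau/h_0$.

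(iii) *Marked cells.* Let $m\ge1$. Condition on the tier-$(m-1)$ marks at the start of the current tier-$m$ slot; they are independent of the readings in that slot. The marked cells contain at most $C(WD2^{-\theta m}+Kz_m+\log n)$ rows. Treating the rows with $j_i-|\lambda|>\theta m$ separately, the sum for tier $m$ is at most
$$C(m+1)^2\big(WD2^{-\theta m}+Kz_m+\log n\big)\tau/h_m.$$
Since $h_0/h_m\asymp2^{(\eta-\kappa_2)m}$, the first terms sum to at most $CWD\tau/h_0$. The sequence $2^{\eta m}z_m/h_m$ is geometric up to constants, so the second terms sum to at most
$$CK\tau\Big(\frac{z_0}{h_0}+\frac{x^\eta}{h_{\bar m}}\Big)\le\frac{CD\tau}{h_0}+C\rho N2^{-i}.$$
The third terms are among the additive terms already counted.

Multiplying by $C\log n$ and using (6.3), the readings in progress take at most $Cb$ bits over all stages.

Thus, with probability at least $1-1/n$, the state fits in $C_3b$ bits at all times, for some constant $C_3$. If it ever does not, the estimator enters an absorbing state and outputs zero. This adds at most $C/n\le CR$ to the risk. Finally, apply the construction with $b/(C_3+1)$ in place of $b$, which changes $\Psi$ by a bounded factor. ∎

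## 7 The memory needed for the rate $R_\epsilon$

**Corollary 1.** *Assume (4.2), (4.3), $n\ge\epsilon^{-2}$ and $b\ge(\log n)^3$. As $\epsilon\to0$, we have $\mathcal R_{\epsilon,n,b}=O(R_\epsilon)$ if and only if $b^*=O(b)$, where*
$$b^*=R_\epsilon^{-(u+\gamma)}\log n+\mathbf 1_{\{p_2>2\}}\big(R_\epsilon^{-(u'-u)}\log n\big)^{1/(1-\kappa_2)}.$$

*Proof.* Theorems 1 and 2 give $\mathcal R_{\epsilon,n,b}\asymp\Psi$. Compare each term of (4.4) with $R_\epsilon$, using $\epsilon^2=R_\epsilon^{1+u+v}$. ∎

Describing one frame with squared error $R_\epsilon$ takes order $R_\epsilon^{-u}$ bits, the metric entropy of the spatial Besov ball (Edmunds and Triebel, 1996). For $p_2\le2$, this many bits times $\log n$ suffice when $2\kappa_1+\kappa_2<1$. When $2\kappa_1+\kappa_2>1$, the memory must be larger by the factor $R_\epsilon^{-\gamma}$, where
$$\gamma=(2\kappa_1+\kappa_2-1)\min(u',v')+(2\kappa_1-1)_+(u'-v')_+>0.$$

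The table gives three examples with $d=2$ and $p_1=1$. The first two are those of Section 2.

| $s_1$ | $s_2$ | $p_2$ | $R_\epsilon$ | Bits for one frame | $b^*$ |
|---|---|---|---|---|---|
| $5/2$ | $5/4$ | $2$ | $\epsilon^{10/9}$ | $\epsilon^{-4/9}$ | $\epsilon^{-4/9}\log n$ |
| $5/2$ | $5/4$ | $1$ | $\epsilon^{10/9}$ | $\epsilon^{-4/9}$ | $\epsilon^{-16/27}\log n$ |
| $3/2$ | $1/4$ | $3$ | $\epsilon^{6/11}$ | $\epsilon^{-4/11}$ | $\epsilon^{-4/11}\log n+\epsilon^{-24/55}(\log n)^{3/5}$ |

## 8 Concluding remarks

Under our assumptions, the rate of Bigot and Sapatinas can be attained on-line, and Corollary 1 gives the order of the memory this takes. Three questions remain open.

[Critical parameters] If (4.3) fails, Theorem 1 still holds, and Theorem 2 applies with any slightly smaller $s_1$. The exponents in (4.4) are therefore still correct, but further logarithmic factors may appear. We have not treated parameters that violate (4.2).

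[Adaptivity] Our estimator uses the parameters of the class. We do not know the additional memory cost of adapting to them.

[Low frame rates] The condition $n\ge\epsilon^{-2}$ says that a single frame has noise level at least one. For smaller $n$, a spot may be visible in one frame, and our bounds do not apply.

## 9 Appendix

### 9.1 Besov spaces and approximation

**Lemma 1.** *Assume (4.2) and $p_1\le2$, and let $f\in\mathbf B$.*

*(a) Let $\bar\alpha_\lambda$ be the value of $|\alpha_\lambda|$ at a time, or its mean over an interval, common to all rows. For $a>0$, put $y_j=2^{-jd/(2u')}/a$. Then*
$$\#\{|\lambda|=j:\bar\alpha_\lambda\ge a\}\le C\min(2^{jd},y_j^{p_1},y_j^2),$$
$$\#\{\lambda:\bar\alpha_\lambda\ge a\}\le Ca^{-2u/(1+u)},\qquad\sum_\lambda\min(\bar\alpha_\lambda^2,a^2)\le Ca^{2/(1+u)}.$$

*(b) Let $r>s_2$ be an integer and $\pi\in\{p_2,\max(p_2,2)\}$. Let $J$ range over subintervals of $[0,2]$ of length $h\le1$, each point lying in at most $r+2$ of them. Let $P_J$ be the $L^2(J)$-projection of $\alpha_\lambda$ on polynomials of degree less than $r$. Then $\sup_J|P_J|\le Ch^{-1}\int_J|\alpha_\lambda|$, and*
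$$\Big\|\big(\|\alpha_\lambda-P_J\|_{L^\pi(J)}\big)_J\Big\|_{\ell^\pi}\le CA_\lambda h^{s_2-1/p_2+1/\pi}.$$

*Proof.* (a) By Minkowski's inequality, $(\bar\alpha_\lambda)_{|\lambda|=j}$ has $\ell^{p_1}$-norm, and hence $\ell^2$-norm, at most $A_12^{-jd/(2u')}$. Markov's inequality gives the first bound. For the second, sum over $j$ on either side of $2^{jd}=a^{-2u/(1+u)}$. Integrating the second bound gives the third.

(b) The kernel of the projection is bounded by $C/h$. This gives the first claim, and shows that $P_J$ is a best $L^\pi(J)$-approximation up to a constant factor.

Put $\sigma=s_2-1/p_2+1/\pi>0$. Since $\pi\ge p_2$, we have $\|\alpha_\lambda\|^\sigma_{\pi,\infty}\le A_\lambda$. The wavelet characterization of Besov spaces (Härdle et al., 1998, Chapter 9) gives $\|\Delta_y^r\alpha_\lambda\|_\pi\le CA_\lambda y^\sigma$ for the $r$-th difference with step $y$. Whitney's theorem in averaged form (DeVore and Lorentz, 1993, Chapter 6) states that
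$$\inf_{\deg P<r}\|\alpha_\lambda-P\|^\pi_{L^\pi(J)}\le\frac Ch\int_0^h\int_J|\Delta^r_y\alpha_\lambda(t)|^\pi\,dt\,dy,$$
with suprema if $\pi=\infty$. Summing over $J$ completes the proof. ∎

### 9.2 An information inequality

We use a standard consequence of the Donsker–Varadhan formula. Suppose that $\xi$ has independent coordinates and that $\mathbb Ee^{yg(\xi_\lambda)}\le e^{\sigma^2y^2/2}$ for all real $y$ and all $\lambda$. Then, for every random variable $V$,
$$\sum_\lambda\mathbb E\big(\mathbb E[g(\xi_\lambda)\mid V]\big)^2\le2\sigma^2I(\xi;V).\tag{9.1}$$
Indeed, apply the formula to the law of $\xi$ given $V$, with test function $\sum_\lambda y_\lambda g(\xi_\lambda)$, and optimize over $(y_\lambda)$.

The next lemma is a bound of the "hide-and-seek" type of Shamir (2014), strengthened by a factor $\log(1/\delta)$. The gain comes from summing information over time lags, using the information measure of Braverman, Garg and Woodruff (2020).

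**Lemma 2.** *Let $X_1,\dots,X_{n_0}$ be independent $N(0,I_D)$ vectors under $\mathbb P$. Under $\mathbb P_\lambda$, coordinate $\lambda$ of $X_k$ is shifted by $\delta_k$, where $|\delta_k|\le\delta\le1/256$. Let $S_0$ be constant and $S_k=F_k(S_{k-1},X_k)\in\{0,1\}^b$. Let $\Delta_\lambda$ be the total variation distance between the laws of $S_{n_0}$ under $\mathbb P$ and $\mathbb P_\lambda$. Then, for an absolute constant $C$,*
$$\frac1D\sum_\lambda\Delta_\lambda\le C\Big(\frac{n_0\delta^2b}{D\log(1/\delta)}\Big)^{1/2}+\sqrt\delta+2n_0e^{-1/(4\delta)}.$$

*Proof.* Put $L_0=\lfloor1/(4\sqrt\delta)\rfloor$. If $n_0<L_0$, then $\Delta_\lambda\le\delta\sqrt{n_0}\le\sqrt\delta$. Assume $n_0\ge L_0$, and set $S_k=S_{n_0}$ for $k>n_0$. All expectations and entropies are taken under $\mathbb P$.

*Truncation.* Define
$$g_k(y)=\big(e^{\delta_k(y-\delta_k/2)}-1\big)\mathbf 1\{|y-\delta_k/2|\le\delta^{-1/2}\}.$$
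The truncation interval has the same probability under $N(0,1)$ and $N(\delta_k,1)$. So $g_k$ is centred, and $1+g_k$ is the density, with respect to $N(0,1)$, of a law within $2e^{-1/(4\delta)}$ of $N(\delta_k,1)$ in total variation. Also
$$|g_k(y)|\le\min\{2\sqrt\delta,\ 2\delta(|y|+1)\},$$
so (9.1) applies with $\sigma=C\delta$. Let $\mathbb Q_\lambda$ and $\Delta'_\lambda$ be defined like $\mathbb P_\lambda$ and $\Delta_\lambda$, using these truncated laws. Then $\Delta_\lambda\le\Delta'_\lambda+2n_0e^{-1/(4\delta)}$.

*The available information.* For $1\le l\le L_0$, put
$$E_{\lambda,l}=\sum_{k\le n_0}\mathbb E\big(\mathbb E[g_k(X_{k,\lambda})\mid S_{k-1},S_{k+l-1}]\big)^2.$$
For $k\le\min(k',n_0)$, independence and the Markov property give
$$I(X_k;S_{k-1},S_{k'})=\mathsf H(S_{k'}\mid S_{k-1})-\mathsf H(S_{k'}\mid S_k),$$
where $\mathsf H$ denotes entropy. For fixed $k'$, the sum over $k$ telescopes to at most $b$. At most $2n_0$ values of $k'$ occur, so (9.1) yields
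$$\sum_\lambda\sum_{l\le L_0}E_{\lambda,l}\le Cn_0\delta^2b.\tag{9.2}$$

*The information needed at each lag.* Fix $\lambda$ and write $g_k=g_k(X_{k,\lambda})$. Choose a set $A$ of final states that attains $\Delta'_\lambda$. Let $Z_k\in[0,1]$ be the probability of ending in $A$ when the recursion is continued from $S_k$ under $\mathbb Q_\lambda$. Then $Z_k$ is a function of $S_k$. Writing $\mathbb E_{k-1}$ for expectation given $X_1,\dots,X_{k-1}$, we have $Z_{k-1}=\mathbb E_{k-1}[(1+g_k)Z_k]$. The drift
$$w_k=\mathbb E_{k-1}[Z_k-Z_{k-1}]=-\mathbb E_{k-1}[g_kZ_k]$$
is a function of $S_{k-1}$. For $k>n_0$, put $Z_k=Z_{n_0}$ and $w_k=0$. Then
$$\Theta:=\sum_k\mathbb E|w_k|\ge|\mathbb EZ_{n_0}-Z_0|=\Delta'_\lambda.$$

Let $\sigma_k=-\operatorname{sign}w_k$ and $k'=k+l-1$. Since $g_k$ is centred and independent of the past,
$$\mathbb E|w_k|=\mathbb E[\sigma_kg_kZ_k]=\mathbb E[\sigma_kg_k(Z_{k'}-Z_{k-1})]-\sum_{k<i\le k'}\mathbb E[\sigma_kg_kw_i].\tag{9.3}$$
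Moreover,
$$\mathbb E(Z_{k'}-Z_{k-1})^2\le\mathbb EZ_{k'}^2-\mathbb EZ_{k-1}^2+2\sum_{k\le i\le k'}\mathbb E|w_i|,$$
and the right sides sum over $k\le n_0$ to at most $l(1+2\Theta)$.

The variable $\sigma_k(Z_{k'}-Z_{k-1})$ is a function of $(S_{k-1},S_{k'})$. In the first term of (9.3), we may thus replace $g_k$ by its conditional mean given this pair. Summing over $k$ and using the Cauchy–Schwarz inequality,
$$\Theta\le\{E_{\lambda,l}\,l(1+2\Theta)\}^{1/2}+2\sqrt\delta\,L_0\Theta.$$
The last term is at most $\Theta/2$. Since $y^2/(1+2y)$ is increasing and $\Delta'_\lambda\le1$,
$$E_{\lambda,l}\ge\frac{\Theta^2}{4l(1+2\Theta)}\ge\frac{(\Delta'_\lambda)^2}{12\,l}.$$

Insert this in (9.2) and use $\sum_{l\le L_0}1/l\ge\frac14\log(1/\delta)$ to get
$$\sum_\lambda(\Delta'_\lambda)^2\le \frac{Cn_0\delta^2b}{\log(1/\delta)}.$$
The Cauchy–Schwarz inequality completes the proof. ∎
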